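# On the optimal k-step method with frozen derivative for large random conservative systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smallest error attainable with a prescribed pattern of function and Jacobian evaluations for a class of large conservative systems $\nabla f(x)=0$. The initial Jacobian is uniformly positive definite and the nonlinear part is an isotropic Gaussian polynomial of known distribution. The results concern the solutions selected by two scalar equations. They hold in probability as the dimension $m$ tends to infinity, with the number of steps fixed.

The optimal method is a $k$-step method with one factorization per iteration, a shifted frozen Jacobian and mutually orthogonal steps. Its squared errors converge to the errors of the scalar $k$-step method for an explicit polynomial. No algorithm with the same pattern is more accurate at any step, even with $o(m)$ evaluations per step and unlimited computation. Every equally accurate algorithm produces the same point in the limit. Newton's method and its usual frozen variants lose a fixed fraction of the correct digits, unless the initial residual is asymptotically an eigenvector of the initial Jacobian.

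**Keywords:** Nonlinear systems, frozen derivative, optimal methods, conservative systems, average-case analysis, recurrence relations.

**Mathematics Subject Classification:** 65H10, 65Y20, 60G15.

## 1 Introduction

Let $F:\mathbb R^m\to\mathbb R^m$ be a nonlinear map. When $m$ is large, most of the cost of Newton's method for $F(x)=0$ goes into forming and factorizing the Jacobian. Keeping one factorization for $k$ consecutive steps gives the method of Traub [23] and Shamanskii [20],

$$y_{j+1}=y_j-F'(y_r)^{-1}F(y_j),\qquad r=k\lfloor j/k\rfloor . \tag{1}$$

An iteration consists of $k$ steps and has order $k+1$. Amat, Bermúdez, Hernández-Verón and Martínez [2] reverse the first step of each iteration, which preserves the order for $k\ge2$. They bound the errors by scalar recurrences and apply the method to a conservative system, choosing $k$ by an efficiency index.

Such indices depend only on order and cost. They cannot distinguish (1) from the method of [2], and they do not give the error after a specified number of steps. Behind them lies a sharper question: *among all methods that make the same evaluations, which is the most accurate?*

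Most known answers concern orders or rates. Brent [7] compared the efficiencies of methods that reuse a Jacobian. The order conjectures of Kung–Traub and Cordero–Torregrosa are proved in [11] and [8]. Frozen Hessians are analyzed in [12], and nearly matching worst-case bounds for convex problems appear in [24]. Picard's iteration is exactly optimal in the worst case for contractions [16], but the hard maps there are not conservative.

For random problems, optimal first-order methods are known for quadratic objectives [19] and for some estimation problems [10]. Deterministic limits of other iterations are obtained in [4, 9]. The best value that stable algorithms reach on a spin glass, with no fixed budget of evaluations, is found in [14]. None of these works gives the smallest error after a given number of evaluations that include full Jacobians of a conservative system.

In this paper we find that error when $F=\nabla f$ has a positive definite linear part and an isotropic Gaussian nonlinear part. We let $m\to\infty$ with the step $j$ fixed, and consider the solutions $x^*$ selected by two scalar equations. We construct iterates $x_j$ and a scalar recurrence $t_j\uparrow t^*$ such that every algorithm with the same pattern of evaluations, and at most $o(m)$ of them per step, has outputs $\hat x_j$ satisfying

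$$\|x^*-\hat x_j\|=\big(t^*-t_j+\|\hat x_j-x_j\|^2\big)^{1/2}+o(1).$$

This identity gives the optimal error, the optimal method and its uniqueness. The solutions covered include local minimizers and saddle points of index one. At turning points the identity holds with an approximate solution $x^*$. These are average-case results for dense nonlinearities, so they do not cover the tridiagonal example of [2].

Several ideas come from the theory of spin glasses. Our shift is an Onsager term [22], orthogonal steps were used by Subag [21], and conditioning on past evaluations follows Bolthausen [6]. When the linear part is the identity, the minimizer on a fixed sphere is described in [3, 13], and our method without Jacobian updates is a form of the message-passing iteration of [15]. The new part is the exact optimum over all algorithms, for every pattern of Jacobian updates.

Section 2 introduces the method. Section 3 proves an inequality valid for every algorithm. In Section 4 we derive the recurrence relations, prove the main result and apply it to quadratic systems.

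## 2 Motivation

We start at $x_0=0$ and consider

$$f(x)=\tfrac12\langle Ax,x\rangle-\langle b,x\rangle-H(x),\qquad F(x)=\nabla f(x)=Ax-b-\nabla H(x),$$

with Euclidean norms, under the following conditions.

$(C_1)$ The matrix $A$ and the vector $b$ are deterministic. The matrix is symmetric, with eigenvalues $a_i$ in a fixed interval $[a_-,a_+]\subset(0,\infty)$ and orthonormal eigenvectors $e_i$. As $m\to\infty$, the measures $m^{-1}\sum\delta_{a_i}$ and $\sum\langle b,e_i\rangle^2\delta_{a_i}$ converge weakly to finite measures $\mu$ and $\nu\ne0$.

$(C_2)$ $H(x)=m^{-1/2}\sum_{p=3}^{p_0}c_p\langle G_p,x^{\otimes p}\rangle$, where the tensors $G_p$ have independent standard Gaussian entries and the fixed constants $c_p$ are not all zero.

Thus $F(x_0)$ and $F'(x_0)$ are given and the higher Taylor coefficients are random. We have

$$\mathbb E\,H(x)H(x')=\zeta(\langle x,x'\rangle)/m,\qquad \zeta(t)=\sum c_p^2t^p,$$

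and we put $\xi=\zeta'$.

The following heuristic, which the proofs do not use, shows why Newton's step can be improved. With $y=A^{-1}b$, the solution has the formal expansion

$$y+A^{-1}\nabla H(y)+A^{-1}\nabla^2H(y)A^{-1}\nabla H(y)+\cdots .$$

The second term has mean zero. For large $m$, the third has mean close to $\omega A^{-1}y$, where $\omega=\xi'(\|y\|^2)\operatorname{tr}A^{-1}/m$. So Newton's step is biased, and replacing $A$ by $A-\omega I$ removes the bias to first order.

To define the exact shift, put, for $\omega<a_-$,

$$\chi=\int\frac{d\mu(a)}{a-\omega},\qquad \beta=\int\frac{d\mu(a)}{(a-\omega)^2},\qquad \eta=\int\frac{d\nu(a)}{(a-\omega)^2},\qquad \varphi(t)=\eta+\beta\,\xi(t).$$

We call $\omega$ *admissible* if $\varphi$ has a fixed point $t^*>0$ with $\varphi'(t^*)<1$. By convexity, $t^*$ is then its smallest positive fixed point. The admissible values form an open set, on which $t^*$ is smooth and $dt^*/d\omega>0$. Solutions of $F(x)=0$ will correspond to admissible roots of

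$$\psi(\omega)=\omega-\chi\,\xi'(t^*). \tag{2}$$

A *schedule* is a set $J\subset\mathbb N=\{0,1,\dots\}$ containing $0$. It lists the steps at which the Jacobian is evaluated. Let $r(j)$ be the largest element of $J$ not exceeding $j$. The $k$-step schedule is $J=k\mathbb N$.

Fix an admissible $\omega$ and put $\lambda(x)=\omega-\chi\,\xi'(\|x\|^2)$. Our method is

$$\begin{cases}x_{j+1}=x_j+d_j,\qquad d_j\perp V_j=\operatorname{span}(x_1,\dots,x_j),\\[2pt] F(x_j)+\big[F'(x_{r})-\lambda(x_{r})I\big]d_j\in V_j,\qquad r=r(j).\end{cases} \tag{3}$$

We set $d_j=0$ if this linear problem is singular. Note that $x_1=(A-\omega I)^{-1}b$.

Only one factorization is needed for each $r\in J$. Let $P_r$ be the orthogonal projection onto $V_r$, let $P_r^\perp=I-P_r$, and factorize

$$M_r=P_r^\perp\big[F'(x_r)-\lambda(x_r)I\big]P_r^\perp+P_r .$$

Lemmas 4 and 6 show that $M_r$ is positive definite with probability tending to one. Then

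$$d_j=-M_r^{-1}\Big(P_r^\perp F(x_j)-\sum_{i=r}^{j-1}\alpha_id_i\Big),$$

with the $\alpha_i$ chosen so that $d_j\perp d_r,\dots,d_{j-1}$. Each step costs one value of $F$ and at most two solves with $M_r$.

The errors will be described by the frozen Newton method for the scalar equation $t=\varphi(t)$:

$$t_0=0,\qquad t_{j+1}=\Psi(t_j,t_{r(j)}),\qquad \Psi(t,s)=t+\frac{\varphi(t)-t}{1-\varphi'(s)} . \tag{4}$$

**Lemma 1** *On $0\le s\le t\le t^*$, the function $\Psi$ is nondecreasing in $s$ and strictly increasing in $t$. The sequence $t_j$ increases strictly to $t^*$. If $J=k\mathbb N$, then $t_{(n+1)k}=T(t_{nk})$, where $T$ is analytic near $t^*$ and*

$$t^*-T(t)\sim\frac12\left(\frac{\varphi''(t^*)}{1-\varphi'(t^*)}\right)^{k}(t^*-t)^{k+1}\qquad(t\to t^*).$$

**Proof:** Monotonicity in $s$ follows from $\varphi(t)\ge t$. Since $\varphi(t^*)=t^*$,

$$t^*-\Psi(t,s)=\frac1{1-\varphi'(s)}\int_t^{t^*}\big(\varphi'(\tau)-\varphi'(s)\big)\,d\tau . \tag{5}$$

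As $\varphi'$ is strictly increasing, this gives monotonicity in $t$ and $t_j<t^*$. Moreover $t_{j+1}\ge\varphi(t_j)>t_j$, so $t_j\uparrow t^*$. Applying (5) $k$ times with the same $s$ gives the last assertion. $\square$

## 3 Efficiency analysis

We compare (3) with the following class. An *algorithm with schedule $J$* chooses subspaces $\{0\}=V_0\subset V_1\subset\cdots$, where each $\dim V_j$ has a deterministic bound that is $o(m)$.

- At step $j$ it learns $f$ and $F$ at every point of $V_j$.
- If $j\in J$, it also learns the full matrix $F'$ at every point of $V_j$.
- It then chooses $V_{j+1}$ as any measurable function of what it has learned and of an independent random seed.

It may know $A$, $b$ and $\zeta$ in advance. Its $j$-th approximation $\hat x_j$ is a point of $V_j$.

Every procedure that evaluates $F$ at $o(m)$ points per step, and $F'$ at $o(m)$ points per step of $J$, is of this form. It suffices to let $V_j$ be the span of its evaluation points and approximations. In particular, the class contains (1), (3) and the method of [2].

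Let $\mathcal F_j$ be the $\sigma$-field generated by the seed and the answers at steps $0,\dots,j$. Let $P_j$ be the orthogonal projection onto $V_j$. Fix an admissible $\omega$ and a number $\rho>t^*$ with $\theta=\varphi'(\rho)<1$, and put

$$\mathbb B=\{x:\|x\|^2\le\rho\},\qquad \gamma(s)=\frac{\beta}{1-\varphi'(s)} .$$

Limits of random quantities are in probability, as $m\to\infty$ with $j$ fixed. Terms $o(1)$ are uniform in the points appearing in the statement, and "whp" means with probability tending to one. Constants $C$ do not depend on $m$ or $j$. By the usual net argument, the multilinear forms $m^{-1/2}G_p$ have bounded norms whp. Hence all derivatives of $H$ are whp bounded by $C$ on $\mathbb B$.

Given $j$ and $x$, we write

$$v=P_jx,\qquad u=P_{r(j)}x,\qquad y=x-v,$$

and define

$$K_j(x)=H(v)+\langle\nabla H(v),y\rangle+\tfrac12\langle\nabla^2H(u)y,y\rangle,\qquad \kappa_j(x)=\xi(\|v\|^2)+\xi'(\|u\|^2)\|y\|^2 .$$

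We also put $K_\infty=H$ and $\kappa_\infty(x)=\xi(\|x\|^2)$. The next lemma says that $K_j$ is the part of $H$ that the algorithm knows.

**Lemma 2** *The function $K_j$ is $\mathcal F_j$-measurable. Let $l\in\{j+1,\infty\}$ and let $w\in V_{j+1}$ be $\mathcal F_j$-measurable. Given $\mathcal F_j$, the field $(K_l-K_j)(w+z)$, $z\in V_{j+1}^\perp$, is centered Gaussian with covariance $Q(\langle z,z'\rangle)/m$. The polynomial $Q$ has nonnegative coefficients, and*

$$Q'(\|z\|^2)=(\kappa_l-\kappa_j)(w+z).$$

**Proof:** In any orthonormal coordinates, the monomials of $H$ have independent Gaussian coefficients, as one sees by expanding $\zeta(\langle x,x'\rangle)$. Take coordinates adapted to $V_{r(j)}\subset V_j$. Then $K_j$ consists of the monomials of degree at most one in $y$, together with those of degree two in $y$ that contain no coordinate of $v-u$.

For fixed subspaces, $H\mapsto K_j$ is therefore an orthogonal projection of a standard Gaussian vector. Its kernel consists of the polynomials whose value and gradient vanish on $V_j$ and whose Hessian vanishes on $V_{r(j)}$. So these projections increase with $j$, and knowing the answers up to step $j$ is equivalent to knowing $K_j$. The next projection is chosen $\mathcal F_j$-measurably. By induction, given $\mathcal F_j$, the fields $K_l-K_j$ have the same law as for fixed subspaces.

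Let $v,u$ be the projections of $w$ and let $\delta=\|w\|^2-\|v\|^2$. We obtain $Q=Q_l-Q_j$, where

$$\begin{aligned}Q_j(s)&=\zeta(\|v\|^2)+\xi(\|v\|^2)(\delta+s)+\tfrac12\xi'(\|u\|^2)(\delta+s)^2,\\ Q_{j+1}(s)&=\zeta(\|w\|^2)+\xi(\|w\|^2)s+\tfrac12\xi'(\|P_{r(j+1)}w\|^2)s^2,\\ Q_\infty(s)&=\zeta(\|w\|^2+s).\end{aligned}$$

The coefficients of $Q$ are nonnegative by Taylor's formula, because those of $\zeta$ are nonnegative and the subspaces are nested. Differentiation gives the last assertion. $\square$

From now on, $g\sim N(0,I/m)$ is independent of everything else. For a matrix $M$ and a vector $z$ of bounded norms, Chebyshev's inequality gives

$$\langle g,Mg\rangle=m^{-1}\operatorname{tr}M+O(m^{-1/2}),\qquad \langle g,z\rangle=O(m^{-1/2}) \tag{6}$$

in probability.

**Lemma 3** *Let $S$ be the sphere $\|z\|^2=q$ in a subspace of $\mathbb R^m$, and let $\Phi$ be continuous on $S$. Let $Y$ be a centered Gaussian polynomial with covariance $Q(\langle z,z'\rangle)/m$, where $Q$ has nonnegative coefficients and $Q(q)+qQ'(q)\le L$. Suppose that*

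$$\min_{S}\big[\Phi(z)-\sqrt{Q'(q)}\,\langle g,z\rangle\big]\ge0$$

*with probability at least $1/2$. Then, for every $\varepsilon>0$, we have $\mathbb P(\min_S[\Phi-Y]<-\varepsilon)\le \exp(-cm)$ for $m\ge m_0$, where $c>0$ and $m_0$ depend only on $\varepsilon$ and $L$.*

**Proof:** For $|s|\le q$ we have $Q(q)-Q(s)\le Q'(q)(q-s)$. So the increments of $Y$ have no larger variance than those of $\sqrt{Q'(q)}\langle g,z\rangle$. The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, of two Gaussian processes with equal means, the one with smaller increments has the smaller expected maximum. Hence

$$\mathbb E\min_S[\Phi-Y]\ge\mathbb E\min_S\big[\Phi-\sqrt{Q'(q)}\langle g,\cdot\rangle\big].$$

Both minima are $\sqrt{L/m}$-Lipschitz functions of standard Gaussian vectors. Gaussian concentration shows first that the right side is at least $-O(\sqrt{L/m})$, and then gives the assertion. $\square$

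We shall apply Lemma 3 conditionally on $\mathcal F_j$, to spheres indexed by $w\in V_{j+1}\cap\mathbb B$ and a bounded radius. Since $\dim V_{j+1}=o(m)$, a net of fixed mesh for these parameters has $\exp(o(m))$ elements. So the conclusion holds whp on the whole net. Our functions will have, whp, a modulus of continuity independent of $m$, and the conclusion then extends to all parameters with an error $o(1)$. We call this *the net argument*.

For $j\in\mathbb N\cup\{\infty\}$, define the modified potentials

$$D_j(x)=\tfrac12\langle(A-\omega I)(x-x_1),x-x_1\rangle-K_j(x)+\tfrac\chi2\kappa_j(x),\qquad D=D_\infty .$$

The function $D-f$ depends only on $\|x\|$. Direct calculation gives

$$\nabla D(x)=F(x)-\lambda(x)x, \tag{7}$$

$$D_j(v+y)=D(v)+\langle F(v),y\rangle+\tfrac12\langle B_j(v)y,y\rangle , \tag{8}$$

where $B_j(v)$ is the compression of $F'(u)-\lambda(u)I$ to $V_j^\perp$. We extend its inverse by zero on $V_j$.

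**Lemma 4** *There is $c_0\in(0,1)$ such that, for every $j$, whp for all $v\in V_j\cap\mathbb B$,*

$$B_j(v)\ge c_0^{\,j+1}I,\qquad \tfrac1m\operatorname{tr}B_j(v)^{-1}=\chi+o(1),\qquad \tfrac1m\operatorname{tr}B_j(v)^{-2}=\gamma(\|u\|^2)+o(1).$$

**Proof:** We first show that the lower bound implies the trace formulas. Fix $u\in\mathbb B$ and put $s=\|u\|^2$. Up to a perturbation of rank two, $\nabla^2H(u)$ is a matrix from the Gaussian orthogonal ensemble with off-diagonal variance $\xi'(s)/m$.

By Pastur's theorem [5, 18], the eigenvalue distribution of $F'(u)$ approaches a law $\mu_s$. For $\operatorname{Im}z>0$, its transform $G(z)=\int(a-z)^{-1}d\mu_s(a)$ is the unique solution in the upper half-plane of $G=\chi(z+\xi'(s)G)$, where $\chi$ is regarded as an analytic function of $\omega$. Consequently

$$G\big(w-\xi'(s)\chi(w)\big)=\chi(w)$$

whenever $\operatorname{Im}w>0$ and $\xi'(s)\int|a-w|^{-2}d\mu(a)<1$.

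For some $\delta>0$ independent of $s\le\rho$, the last inequality holds with a uniform margin for all real $w\le\omega+\delta$. On this half-line $w-\xi'(s)\chi(w)$ is increasing, with derivative bounded below, and it equals $\lambda(u)$ at $w=\omega$. It follows that $\mu_s$ is supported in $[\lambda(u)+c_1,\infty)$ for a fixed $c_1>0$, and that

$$G(\lambda(u))=\chi,\qquad G'(\lambda(u))=\frac{\beta}{1-\beta\xi'(s)}=\gamma(s).$$

For a Lipschitz function $\phi$, the quantity $m^{-1}\operatorname{tr}\phi(F'(u))$ is $O(1/m)$-Lipschitz in the entries of the $G_p$. Its deviations of fixed size thus have probability at most $\exp(-cm^2)$. A net of $\mathbb B$ has $\exp(O(m))$ points, so the convergence to $\mu_s$ is uniform in $u\in\mathbb B$. By interlacing, it survives any compression of codimension $o(m)$. If $B_j(v)\ge c_0^{j+1}I$, we may truncate $a^{-1}$ and $a^{-2}$ below $\min(c_1,c_0^{j+1})$, and the trace formulas follow.

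Now choose $c_0<\min\{a_--\omega,(1-\sqrt\theta)^2\}$. The lower bound holds for $B_0=A-\omega I$. Assume it for $j$, let $w\in V_{j+1}\cap\mathbb B$ have projections $v,u$, and put

$$B=B_j(v),\qquad \tau^2=\xi'(\|P_{r(j+1)}w\|^2)-\xi'(\|u\|^2).$$

For unit vectors $z\perp V_{j+1}$,

$$\langle B_{j+1}(w)z,z\rangle=\langle Bz,z\rangle-Y(z)+\chi\tau^2 .$$

Here $Y$ is twice the quadratic part of the field in Lemma 2, so its conditional covariance is $2\tau^2\langle z,z'\rangle^2/m$. Lemma 3 replaces $Y(z)$ by $2\tau\langle g,z\rangle$. By (6) and the trace formulas, the resulting expression is

$$\big\langle B(z-\tau B^{-1}g),z-\tau B^{-1}g\big\rangle+o(1),$$

and

$$\|\tau B^{-1}g\|^2=\tau^2\gamma(\|u\|^2)+o(1)\le\frac{\theta-\varphi'(\|u\|^2)}{1-\varphi'(\|u\|^2)}+o(1)\le\theta+o(1).$$

So the expression is at least $c_0^{j+1}(1-\sqrt\theta)^2-o(1)$. Lemma 3 and the net argument complete the induction. $\square$

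By (8) and Lemma 4, the minimizer of $D_j$ on $v+V_j^\perp$ is

$$N_j(v)=v-B_j(v)^{-1}F(v).$$

The map $N_j$ is whp $C^{j+1}$-Lipschitz on $V_j\cap\mathbb B$. Put $\Delta_j(v)=D_j(N_j(v))$. For $x\in\mathbb B$, define $R_j(x)\ge0$ by

$$R_j(x)^2=\gamma(\|u\|^2)\,(\kappa_\infty-\kappa_j)(x)=\frac1{1-\varphi'(\|u\|^2)}\int_{\|v\|^2}^{\|x\|^2}\big(\varphi'(\tau)-\varphi'(\|u\|^2)\big)d\tau, \tag{9}$$

and let

$$\Pi_j(x)=\max\Big\{\|P_{j+1}(x-N_j(v))\|,\ \ \|x-N_j(v)\|-R_j(x),\ \ R_j(x)-\|P_{j+1}^\perp x\|\Big\}.$$

The next lemma is the central estimate. The first two entries of $\Pi_j$ will give the errors of (3), and the third will give the lower bound for all algorithms.

**Lemma 5** *For every algorithm and every $j$,*

*(i) $\Delta_j(v)\ge-o(1)$ for $v\in V_j\cap\mathbb B$;*

*(ii) $D(x)\ge\frac12c_0^{\,j+1}\,\Pi_j(x)^2-o(1)$ for $x\in\mathbb B$.*

**Proof:** We have $\Delta_0=0$. We assume (i) for $j$ and prove (i) for $j+1$ and (ii) for $j$. Condition on $\mathcal F_j$, let $l\in\{j+1,\infty\}$, and consider a sphere

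$$S=\{w+z:\ z\perp V_{j+1},\ \|z\|^2=q\},$$

with $w\in V_{j+1}\cap\mathbb B$ and $q$ bounded. The quantities $v$, $u$, $B=B_j(v)$, $N=N_j(v)$ and $\sigma^2=\kappa_l-\kappa_j$ are constant on $S$, and

$$D_l=D_j-(K_l-K_j)+\tfrac\chi2\sigma^2 .$$

By Lemma 2, the comparison field in Lemma 3 is $\sigma\langle g,x-w\rangle$. Put $\tilde g=\sigma B^{-1}g$. Completing the square in (8) gives

$$\begin{aligned}D_j(x)-\sigma\langle g,x-w\rangle+\tfrac\chi2\sigma^2={}&\Delta_j(v)+\tfrac12\langle B(x-N-\tilde g),x-N-\tilde g\rangle\\&+\tfrac12\sigma^2\big(\chi-\langle g,B^{-1}g\rangle\big)-\sigma\langle g,N-w\rangle .\end{aligned}$$

The last two terms are $o(1)$ by (6) and Lemma 4. Hence, on $S$,

$$D_j(x)-\sigma\langle g,x-w\rangle+\tfrac\chi2\sigma^2\ \ge\ \tfrac12c_0^{\,j+1}\|x-N-\tilde g\|^2-o(1). \tag{10}$$

Take $l=j+1$. Lemma 3 and the net argument give $D_{j+1}\ge-o(1)$ on all these spheres. The points $N_{j+1}(w)$ are bounded by Lemma 4, so this proves (i) for $j+1$.

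Now take $l=\infty$ and $S\subset\mathbb B$. By (6), Lemma 4 and $\dim V_{j+1}=o(m)$,

$$\|\tilde g\|=R_j(x)+o(1),\qquad \|P_{j+1}\tilde g\|=o(1),\qquad \langle\tilde g,P_{j+1}^\perp N\rangle=o(1).$$

In particular, $\|P_{j+1}^\perp(N+\tilde g)\|\ge R_j(x)-o(1)$. By the triangle inequality, each of the three entries of $\Pi_j(x)$ is at most $\|x-N-\tilde g\|+o(1)$. We may thus replace the norm in (10) by $\Pi_j(x)$, which is $\mathcal F_j$-measurable and does not depend on $g$. Apply Lemma 3 with

$$\Phi=D_j+\tfrac\chi2\sigma^2-\tfrac12c_0^{\,j+1}\Pi_j^2+\varepsilon$$

for arbitrary $\varepsilon>0$. The net argument gives (ii). $\square$

## 4 Semilocal convergence and optimality

### 4.1 Recurrence relations

In this subsection the algorithm is (3). Its steps are orthogonal, so $P_ix_j=x_i$ for $i\le j$. Also $x_{j+1}=N_j(x_j)$ whenever $B_j(x_j)$ is invertible.

**Lemma 6** *For every $j\ge0$,*

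$$\|x_{j+1}\|^2\to t_{j+1},\qquad \Delta_j(x_j)\to0,\qquad D(x_{j+1})\to\frac{\chi}{2\beta}\big(\varphi(t_{j+1})-t_{j+1}\big).$$

**Proof:** For $j=0$ we have $\|x_1\|^2\to\eta=t_1$ and $\Delta_0=0$. Assume the first two assertions up to $j$. Then $w=x_{j+1}\in\mathbb B$ whp. Relation (4) can be written as

$$t_{j+1}=\varphi(t_j)+\varphi'(t_{r(j)})(t_{j+1}-t_j),$$

and therefore

$$\sigma^2:=(\kappa_\infty-\kappa_j)(w)\to\big(\varphi(t_{j+1})-t_{j+1}\big)/\beta .$$

By Lemma 2, $(H-K_j)(w)\to0$. Since $D_j(w)=\Delta_j(x_j)\to0$, we get $D(w)=\frac\chi2\sigma^2+o(1)$. This is the third assertion.

Now expand $D_{j+1}(w+z)$ in $z\in V_{j+1}^\perp$. The function $D_j(w+z)$ has no linear term, because $w$ minimizes $D_j$ on $x_j+V_j^\perp$. Neither do $\kappa_j(w+z)$ and $\kappa_{j+1}(w+z)$. By (8), the vector $-P_{j+1}^\perp F(w)$ is thus the linear coefficient of $(K_{j+1}-K_j)(w+z)$.

By Lemma 2, this coefficient has the conditional law of $\sigma P_{j+1}^\perp g$. It is conditionally independent of the quadratic part of that field, and hence of $B=B_{j+1}(w)$. Lemma 4 and (6) give

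$$\|d_{j+1}\|^2=\|B^{-1}F(w)\|^2\to\frac{\varphi(t_{j+1})-t_{j+1}}{1-\varphi'(t_{r(j+1)})}=t_{j+2}-t_{j+1},$$

$$\Delta_{j+1}(w)=D(w)-\tfrac12\langle F(w),B^{-1}F(w)\rangle\to0 .$$

As $d_{j+1}\perp w$, the induction is complete. $\square$

Let $x^\circ$ be a measurably chosen minimizer of $D$ on $\mathbb B$. It depends on neither the schedule nor the algorithm. Lemma 5 gives $D(x^\circ)\ge-o(1)$, and Lemma 6 with large $j$ gives the opposite bound. Thus

$$D(x^\circ)\to0 . \tag{11}$$

**Lemma 7** *We have $\|x^\circ\|^2\to t^*$ and, for every schedule, $\|x^\circ-x_j\|^2\to t^*-t_j$. Moreover, there are constants $\varepsilon_j>0$ and $L_j\ge1$, with $\varepsilon_jL_j^2\to0$ as $j\to\infty$, such that*

$$\|x-x^\circ\|\le2\varepsilon_j+L_j\sqrt{D(x)_+}+o(1),\qquad x\in\mathbb B, \tag{12}$$

*where $D_+=\max(D,0)$.*

**Proof:** Let $x\in\mathbb B$ and $\delta=\sqrt{D(x)_+}$. Lemma 5 gives $\Pi_j(x)\le C^{j+1}\delta+o(1)$. We also have $N_j(x_j)=x_{j+1}\in V_{j+1}$. The first entry of $\Pi_j$ and the Lipschitz bound for $N_j$ yield

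$$\|P_{j+1}x-x_{j+1}\|\le C^{j+1}\big(\delta+\|P_jx-x_j\|\big)+o(1).$$

By induction, and then by the second entry of $\Pi_j$, we obtain with a larger $C$

$$\|P_jx-x_j\|\le C^{j^2}\delta+o(1),\qquad \|x-x_{j+1}\|\le R_j(x)+C^{(j+1)^2}\delta+o(1). \tag{13}$$

Since $\|x\|^2-\|P_jx\|^2\le\|x-x_j\|^2$, formula (9) gives

$$R_j(x)\le\sqrt\theta\,\|x-x_j\|,\qquad\text{and}\qquad R_j(x)\le C\|x-x_j\|^2\quad\text{if }j\in J.$$

For $x=x^\circ$, (11) and (13) give $P_jx^\circ=x_j+o(1)$ and $\|x^\circ-x_j\|^2\le\theta^j\rho+o(1)$. Hence

$$\|x^\circ\|^2=t_j+\|x^\circ-x_j\|^2+o(1).$$

Taking $j$ large shows that $\|x^\circ\|^2\to t^*$. The same identity then gives the limit of the errors.

For (12), use the schedule $J=\mathbb N$. The function $\ell(a)=\min(\sqrt\theta\,a,Ca^2)$ is increasing and $2$-Lipschitz on $[0,\infty)$. Put $\varepsilon_0=\sqrt\rho$ and $\varepsilon_{j+1}=\ell(\varepsilon_j)$. Iterating (13) gives

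$$\|x-x_j\|\le\varepsilon_j+L_j\delta+o(1),\qquad L_j=\exp(O(j^2)).$$

The $\varepsilon_j$ decrease doubly exponentially, so $\varepsilon_jL_j^2\to0$. Adding the inequalities for $x$ and $x^\circ$ proves (12). $\square$

The point $x^\circ$ is whp interior to $\mathbb B$. By (7),

$$F(x^\circ)=\lambda(x^\circ)x^\circ,\qquad \lambda(x^\circ)\to\psi(\omega). \tag{14}$$

So $x^\circ$ is an approximate solution when $\psi(\omega)=0$. At a simple root of $\psi$ there is an exact solution nearby.

**Lemma 8** *Suppose that $\psi(\omega)=0$ and $\psi'(\omega)\ne0$. Then whp $F$ has a zero $x^*=x^\circ+o(1)$ with $\|F'(x^*)^{-1}\|\le C$. The matrix $F'(x^*)$ is positive definite if $\psi'(\omega)>0$, and has exactly one negative eigenvalue if $\psi'(\omega)<0$.*

**Proof:** Apply (12) to $x=x^\circ+3\varepsilon_jz$, with $\|z\|=1$ and $j$ so large that $x\in\mathbb B$ whp. Together with (11) and Taylor's formula, this gives

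$$\varepsilon_j^2L_j^{-2}-o(1)\le D(x)\le\tfrac92\varepsilon_j^2\langle\nabla^2D(x^\circ)z,z\rangle+C\varepsilon_j^3+o(1).$$

Fixing $j$ with $C\varepsilon_jL_j^2<1/2$, we find a constant $c>0$ such that $\nabla^2D(x^\circ)\ge2cI$ whp.

Let $D^s$ be the potential obtained by replacing $\omega$ by a nearby value $s$, and let $x^\circ_s$ be its minimizer on the same ball $\mathbb B$. The derivatives of $D^s(x)$ in $(s,x)$ are whp bounded. By the implicit function theorem, there are constants $\delta_0,\delta_1>0$ for which the following holds whp. For $|s-\omega|\le\delta_0$, the function $D^s$ has exactly one critical point $x(s)$ within distance $\delta_1$ of $x^\circ$. Its Hessian there is at least $cI$, and $x(s)$ has bounded first and second derivatives in $s$.

For each fixed $s$, (11) applied to $D^s$ gives $D(x_s^\circ)\le C|s-\omega|+o(1)$. Use (12) with $2\varepsilon_j<\delta_1/2$ and then decrease $\delta_0$. We obtain $\|x^\circ_s-x^\circ\|<\delta_1$, so $x(s)=x^\circ_s$ whp. By Lemma 7, $\|x(s)\|^2\to t^*(s)$ for each $s$. The bound on second derivatives upgrades this to convergence in $C^1$. By (7),

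$$F(x(s))=\psi_m(s)\,x(s),\qquad \psi_m(s)=s-\chi(s)\,\xi'(\|x(s)\|^2),$$

and $\psi_m\to\psi$ in $C^1$. So $\psi_m$ has whp a zero $s_m\to\omega$, and we put $x^*=x(s_m)$.

Differentiating (7) at $x^*$ shows that $F'(x^*)$ and $\nabla^2D^{s_m}(x^*)$ differ by a multiple of $x^*x^{*T}$. Thus $F'(x^*)\ge cI$ on $(x^*)^\perp$. With $\dot x=x'(s_m)$, we also have

$$F'(x^*)\dot x=\psi_m'(s_m)\,x^*,\qquad \langle x^*,\dot x\rangle\to\tfrac12\,dt^*/d\omega>0. \tag{15}$$

Hence the splitting $\mathbb R^m=(x^*)^\perp\oplus\mathbb R\dot x$ has bounded projections and makes the quadratic form of $F'(x^*)$ block diagonal. The second block is $\langle F'(x^*)\dot x,\dot x\rangle\to\frac12\psi'(\omega)\,dt^*/d\omega$. The assertions follow. $\square$

### 4.2 Main result

**Theorem 9** *Assume $(C_1)$–$(C_2)$, and let $\omega$ be an admissible root of (2). There is a random point $x^*$, depending on neither the schedule nor the algorithm, such that $\|x^*\|^2\to t^*$ and $\|F(x^*)\|\to0$ in probability as $m\to\infty$. It has the following properties.*

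*(i) If $\psi'(\omega)\ne0$, then whp $F(x^*)=0$ and $\|F'(x^*)^{-1}\|\le C$. This solution is a local minimizer of $f$ if $\psi'(\omega)>0$, and a saddle point of index one if $\psi'(\omega)<0$.*

*(ii) For every schedule and every fixed $j$, the iterates of (3) satisfy*

$$\|x^*-x_j\|^2\to t^*-t_j .$$

*For the $k$-step schedule, these limiting errors tend to zero with order $k+1$ per iteration.*

*(iii) For every algorithm with the same schedule, in the sense of Section 3, and every fixed $j$,*

$$\|x^*-\hat x_j\|=\big(t^*-t_j+\|\hat x_j-x_j\|^2\big)^{1/2}+o(1).$$

*Thus no such algorithm has a smaller limiting error than (3), and it has the same limiting error if and only if $\|\hat x_j-x_j\|\to0$.*

**Proof:** Take $x^*$ from Lemma 8 if $\psi'(\omega)\ne0$. Put $x^*=x^\circ$ if $\psi'(\omega)=0$, and also on the exceptional event of that lemma. Then $x^*=x^\circ+o(1)$. The first assertions, (i) and (ii) follow from (14) and Lemmas 1, 7 and 8.

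Consider an arbitrary algorithm and put $s_j=\|P_jx^\circ\|^2$. Lemma 5 and (11) give $\Pi_j(x^\circ)\to0$. By the third entry of $\Pi_j$,

$$t^*-s_{j+1}\ge R_j(x^\circ)^2-o(1).$$

Comparing (9) with (5), and using $\|x^\circ\|^2\to t^*$, we obtain

$$s_{j+1}\le\Psi(s_j,s_{r(j)})+o(1). \tag{16}$$

Since $s_0=0$ and $s_{r(j)}\le s_j$, Lemma 1 gives $s_j\le t_j+o(1)$ by induction. In other words,

$$\operatorname{dist}(x^\circ,V_j)^2\ge t^*-t_j-o(1). \tag{17}$$

Now run the given algorithm and (3) side by side. This is again an algorithm with schedule $J$, whose subspaces are $V_j'=V_j+\operatorname{span}(x_1,\dots,x_j)$. Let $P_j'$ be the projection onto $V_j'$. As $x_j\in V_j'$,

$$\|P_j'x^\circ-x_j\|^2=\|x^\circ-x_j\|^2-\operatorname{dist}(x^\circ,V_j')^2 .$$

By Lemma 7 and by (17) applied to $V_j'$, the left side tends to $0$ and $\operatorname{dist}(x^\circ,V_j')^2\to t^*-t_j$. Finally $\hat x_j\in V_j'$, so

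$$\|x^\circ-\hat x_j\|^2=\operatorname{dist}(x^\circ,V_j')^2+\|P_j'x^\circ-\hat x_j\|^2 .$$

This proves (iii). $\square$

Inequality (16) also shows that a loss at one step is never recovered. Newton's method, method (1) and the method of [2] all make their first move along $A^{-1}b$, so the next result applies to each of them.

**Corollary 10** *Under the hypotheses of Theorem 9, let $J=k\mathbb N$ and suppose that $\nu$ is not concentrated at one point. There are $\alpha<1$, $n_0$ and numbers $\delta_j>0$ such that every algorithm with $V_1=\mathbb RA^{-1}b$ satisfies, whp for each fixed $j\ge1$ and $n\ge n_0$,*

$$\|x^*-\hat x_j\|\ge\|x^*-x_j\|+\delta_j,\qquad \|x^*-\hat x_{nk}\|\ge\|x^*-x_{nk}\|^{\alpha}.$$

**Proof:** The preceding proof gives $P_1x^\circ=P_1x_1+o(1)$. Hence

$$s_1\to\tilde t_1=\left(\int\frac{d\nu}{a(a-\omega)}\right)^2\Big/\int\frac{d\nu}{a^2}.$$

Equation (2) forces $\omega>0$, so $a/(a-\omega)$ is not constant $\nu$-almost everywhere. The Cauchy–Schwarz inequality gives $\tilde t_1<\eta=t_1$.

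Put $\tilde t_0=0$ and $\tilde t_{j+1}=\Psi(\tilde t_j,\tilde t_{r(j)})$ for $j\ge1$. By (16) and Lemma 1, $s_j\le\tilde t_j+o(1)$ and $\tilde t_j<t_j$. Thus

$$\|x^*-\hat x_j\|^2\ge t^*-\tilde t_j-o(1),$$

which proves the first inequality.

For $n\ge1$, both $t_{nk}$ and $\tilde t_{nk}$ are orbits of $T$ that increase to $t^*$. By Lemma 1 and Böttcher's theorem [17, Theorem 9.1], there is a real analytic function $\phi$ near $t^*$ with

$$\phi(t^*)=0,\qquad \phi'(t^*)<0,\qquad \phi\circ T=\phi^{k+1}.$$

For large $n_1$ we have $0<\phi(t_{n_1k})<\phi(\tilde t_{n_1k})<1$. Therefore

$$\lim_{n\to\infty}\frac{\log(t^*-\tilde t_{nk})}{\log(t^*-t_{nk})}=\frac{\log\phi(\tilde t_{n_1k})}{\log\phi(t_{n_1k})}<1 .$$

Any $\alpha$ strictly between this limit and $1$ gives the second inequality. $\square$

Theorem 9 reduces the choice of the number of frozen steps in this model to a scalar calculation. Whatever costs are assigned to steps with and without a Jacobian, the least limiting error for a given budget is found by running (4) over the affordable schedules.

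When $\nu$ has small mass, $\psi$ has a simple root near $0$ and $t^*$ is small. Since $f$ is whp strictly convex on a fixed ball about $x_0$, the point $x^*$ is then the only zero in that ball. It is the solution supplied by the classical semilocal theorems.

The order of the limits matters. For fixed $m$, orthogonal steps never correct the $o(1)$ error left in $V_j$, so one eventually switches from (3) to (1). In case (i), if $j$ is large and fixed, method (1) started at $x_j$ converges whp to $x^*$ by its usual local convergence theorem.

### 4.3 Application

Consider quadratic conservative systems with $A=I$, $\|b\|$ constant and $\xi(t)=c^2t^2$, where $c>0$. Put $h=c\|b\|$ and $\Lambda=\varphi'(t^*)\in(0,1)$. Here $\chi=1/(1-\omega)$, $\beta=\chi^2$ and $\eta=\chi^2\|b\|^2$. The equations $\varphi(t^*)=t^*$ and $\psi(\omega)=0$ become

$$\omega=\frac{\Lambda}{1+\Lambda},\qquad h=\frac{\sqrt{\Lambda(2-\Lambda)}}{2(1+\Lambda)^2},$$

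and at such a root

$$\psi'(\omega)=\frac{1-4\Lambda+\Lambda^2}{1-\Lambda}.$$

As $\Lambda$ goes from $0$ to $2-\sqrt3$, the parameter $h$ increases from $0$ to $h_c=0.2118\ldots$. It then decreases to $1/8$ as $\Lambda\to1$. Theorem 9 therefore gives a local minimizer for $0<h<h_c$, and also a saddle point of index one for $1/8<h<h_c$. Method (3) approximates either of them optimally from the same starting point, according to the root $\omega$ that is used.

By (5), the limiting relative squared errors $E_j=1-t_j/t^*$ satisfy

$$E_0=1,\qquad E_{j+1}=\frac{\Lambda E_j\,(E_{r(j)}-E_j/2)}{1-\Lambda+\Lambda E_{r(j)}} .$$

As $h\uparrow h_c$ the two solutions merge. By (15),

$$\|F'(x^*)^{-1}\|\ge\frac{dt^*/d\omega}{2t^*|\psi'(\omega)|}-o(1),$$

and this bound blows up at the turning point. The recurrence for $E_j$ stays regular there, since $\Lambda=2-\sqrt3<1$. Table 1 gives its values at $h=h_c$, where $x^*$ is the approximate solution of Theorem 9. They are also the limits, as $h\uparrow h_c$, of the values for the two exact solutions.

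| $j$ | $k=1$ | $k=2$ | $J=\{0\}$ |
|---|---|---|---|
| 1 | $1.34\times10^{-1}$ | $1.34\times10^{-1}$ | $1.34\times10^{-1}$ |
| 2 | $3.13\times10^{-3}$ | $3.35\times10^{-2}$ | $3.35\times10^{-2}$ |
| 3 | $1.79\times10^{-6}$ | $2.03\times10^{-4}$ | $8.82\times10^{-3}$ |
| 4 | $5.88\times10^{-13}$ | $2.45\times10^{-6}$ | $2.35\times10^{-3}$ |

Table 1: Optimal limiting values of $\|x^*-x_j\|^2/\|x^*\|^2$ at the turning point.
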